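# LP Relaxation of the Planar Min-Sum Problem with a Fixed Label Set Is Solvable to High Accuracy in $n^{5/4+\delta}$ Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Průša and Werner reduced the general linear program in linear time to the LP relaxation of the Potts labeling problem, but their reduction to planar instances is quadratic. We show that planarity permits a much faster algorithm than was known. For a fixed label set and any $\delta>0$, the LP relaxation of a planar pairwise min-sum problem with $n$ objects and costs bounded by $U$ can be solved to additive error $\varepsilon$ by a randomized algorithm in $n^{5/4+\delta}\log^{O(1)}(nU/\varepsilon)$ operations on real numbers. The best published exponent we know of is $3/2$. For three-dimensional grids the exponent drops from $11/6$ to $5/3+\delta$. Both bounds follow from a result on sparse linear programs with small separators. It rests on a central path whose weights force the large matrices of nested dissection to change slowly.

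**Index Terms**—Markov random field, MAP inference, discrete energy minimization, linear programming relaxation, Potts model, planar graph, nested dissection, interior point method

## 1 Introduction

The *pairwise min-sum problem* asks for a labeling of the vertices of a graph that minimizes a sum of vertex and edge costs. Its linear programming (LP) relaxation [1] is a basic tool of computer vision [2]. Průša and Werner explained why this relaxation has resisted fast algorithms: any linear program reduces to it in linear time [3], even if the edge costs are attractive Potts interactions [4]. The graphs of image analysis, however, are typically planar or grids. For planar graphs the reduction [4, Theorem 9] has quadratic size, which leaves room for a fast algorithm.

How much room is there? Let $\omega$ be the exponent of the matrix multiplication algorithm in use. Nested dissection solves a planar positive definite linear system of size $n$ in $O(n^{\omega/2})$ operations [5]. For planar linear programs, the best published bound known to us is $n^{3/2}$ up to logarithms, due to Dong, Goranci, Li, Sachdeva and Ye [6]. For separators of size $n^\alpha$, $\alpha\ge 1/4$, their exponent is $1/2+2\alpha$. They describe it as a natural barrier, because an interior point method makes $n^{1/2}$ iterations and each applies a dense matrix of order $n^\alpha$. They ask whether the cost of nested dissection can be matched.

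In this article we pass this barrier. For $1/2\le\alpha<1$, a linear program with $n^\alpha$-separators and boundedly many non-zeros per row and column can be solved to high accuracy with exponent $\alpha\max\{\omega,5/2\}+\delta$ (Theorem 10). Thus, if matrices are multiplied with any exponent $\omega\ge5/2$, for instance classically or by Strassen's method, the whole program costs about as much as one nested dissection. With fast multiplication and a fixed label set, the LP relaxation of the min-sum problem has exponent $5/4+\delta$ on planar graphs (Theorem 11) and $5/3+\delta$ on three-dimensional grids (Theorem 12). The algorithm is randomized and we count operations on real numbers. For $\omega<5/2$ we do not reach the exponent $\alpha\omega$, which is currently about $1.19$ for planar graphs.

The main idea is to change the central path. Each inequality is weighted by its influence on the Schur complements of all regions that contain it (Section 4). The total weight remains $O(n)$, but a separator of size $m$ now needs attention only about $\sqrt m$ times on average, rather than $\sqrt n$ times. We show how to maintain the weights at this rate (Section 5), and then follow the path with every region running on its own clock (Section 6).

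## 2 LP Relaxation and Separable Programs

Let $(V,E)$ be a graph whose vertices are called *objects*, let $K$ be a finite set of *labels*, and let $g_u\colon K\to\mathbb R$ and $g_{uv}\colon K^2\to\mathbb R$ be costs. The LP relaxation of the min-sum problem minimizes

$$\sum_{u\in V}\langle g_u,\mu_u\rangle+\sum_{\{u,v\}\in E}\langle g_{uv},\mu_{uv}\rangle \tag{1}$$

over probability distributions $\mu_u$ on $K$ and $\mu_{uv}$ on $K^2$ such that $\mu_{uv}$ has marginals $\mu_u$ and $\mu_v$.

### 2.1 Separable Programs

Consider a linear program

$$\min\{\,\langle c,x\rangle \mid Ax\ge b\,\} \tag{2}$$

with $N$ rows, where $A$ has no zero column and $O(1)$ non-zeros in each row and column. We call it *$\alpha$-separable* if it comes with a recursive bisection of its rows, down to single rows, with the following property. Whenever a set of $m$ rows is split, both parts have $\Omega(m)$ rows and only $O(m^\alpha)$ variables occur in both parts. Throughout, $1/2\le\alpha<1$.

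We assume that (2) has an optimal solution, and that a given number $U\ge1$ bounds the absolute values of the entries of $A,b,c$ and of some optimal solution. For $0<\varepsilon<1$, an *$\varepsilon$-solution* violates each inequality by at most $\varepsilon$ and has objective value at most the optimum plus $\varepsilon$.

### 2.2 Conventions

An *operation* is an arithmetic operation, comparison, square root, exponential or logarithm on real numbers, or the drawing of a Gaussian variable. Matrices of order $n$ are multiplied and inverted in $O(n^\omega)$ operations, where $2<\omega\le3$. Hence multiplying such a matrix by $r\le n$ vectors takes $O(n^2r^{\omega-2})$ operations. Put $\bar\omega=\max\{\omega,5/2\}$.

Fix an integer $h\ge1$ and let

$$B=N^{1/h},\qquad \Lambda=\ln(NU/\varepsilon),\qquad L=B\Lambda .$$

Constant factors may depend on $h$. The notation $O^*$ also hides a power of $L$ whose exponent does *not* depend on $h$. By padding the input, we assume that $N$ exceeds any given constant. A quantity is *negligible* if it is $2^{-\Omega(L)}$. It stays negligible when multiplied by $e^{O(\Lambda)}$.

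We write $X\approx_\vartheta Y$ if $e^{-\vartheta}Y\preceq X\preceq e^{\vartheta}Y$. Products, quotients and scalar functions of vectors are taken componentwise.

## 3 Input Program

### 3.1 Regions

We first replace the bisection by a shallow tree, in the manner of Frederickson [7].

**Lemma 1.** *In $O^*(N)$ operations one can construct nested partitions of the rows into regions of levels $0,\dots,h$ with the following properties. Level $0$ consists of single rows and level $h$ of one region. Every region has $O(B)$ children. A region of level $\ell$ shares $O(B^{\alpha\ell})$ variables with the rows outside it.*

*Proof.* Order the rows as the leaves of the bisection tree. An *$\ell$-block* is a maximal set of the bisection with at most $B^\ell$ rows. An $(\ell+1)$-block consists of $O(B)$ $\ell$-blocks. Summing a geometric series shows that $O(B^{1+\alpha\ell})$ variables occur in more than one of them. Likewise, if an $\ell$-block is cut at any point of the order, its two sides share $O(B^{\alpha\ell})$ variables, because the sets of the bisection that straddle this point form a chain.

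We proceed from the root, so that each region of level $\ell$ is an interval in an $\ell$-block. Split a region of level $\ell+1$ into *pieces* by intersecting it with the $\ell$-blocks. Mark each row that has a variable occurring outside its piece. There are $O(B^{1+\alpha\ell})$ marked rows. Cut the pieces into $O(B)$ intervals with at most $\lceil B^{\alpha\ell}\rceil$ marked rows each. A variable shared by such an interval either lies in one of its marked rows or crosses one of its two ends inside the block. □

For a region $v$ of level $\ell$, put $n_v=B^{\alpha\ell}$ and $\kappa_v=B^{(1-\alpha)\ell}$. This region contains $O(B^{\ell-j})$ regions of level $j$. Since $\alpha\ge1/2$,

$$\sum_v\kappa_vn_v=O(N),\qquad \sum_{u\subseteq v}n_u^k=O(n_v^k)\quad\text{for every }k\ge2. \tag{3}$$

Here $u\subseteq v$ means that $u$ is $v$ or one of its descendants.

### 3.2 Penalties and Boxes

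For each row $a_j^Tx\ge b_j$ we introduce a variable $x'_j$ with cost $C=(NU/\varepsilon)^3$. We replace the row by two *penalty rows*

$$a_j^Tx+x'_j\ge b_j,\qquad x'_j\ge0,$$

and by two *box rows* $\pm x_k\ge-U_{jk}$ for each variable $x_k$ of the row. The numbers $U_{jk}\ge U$ will be chosen in Section 6.2. They do not affect the constraint matrix.

Until Section 7, the symbols $A,b,c,x$ refer to this extended program, and $a_i^T$ is its $i$th row. A region consists of the rows that replaced its original rows. The *boundary* $\partial v$ of a leaf is the set of all its variables. The boundary of any other region is the set of its variables that also occur outside it. Thus $|\partial v|=O(n_v)$. The remaining variables of $v$ form its *interior* $I_v$.

### 3.3 Schur Complements

Let $z$ be a vector indexed by rows and let $D=\operatorname{Diag}(e^z)$. Let $A_v$ be the part of $A$ formed by the rows and variables of $v$. We restrict matrices, or pad them with zeros, as the context requires.

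The *energy* of $x$ in $v$ is $\|D^{1/2}A_vx\|^2$. A vector is *harmonic* in $v$ if it has minimum energy among the vectors with the same values on $\partial v$. Let $E_v$ map boundary values to their harmonic extension, and let

$$H_v=E_v^TA_v^TDA_vE_v .$$

For a leaf put $M_v=H_v$. Otherwise put $M_v=\sum_uH_u$, summing over the children of $v$. The matrix $M_v$ has order $O^*(n_v)$ and is indexed by $\partial v$ together with a set $S_v\subseteq I_v$. Its Schur complement on $\partial v$ is $H_v$. For a child $u$ of $v$, let $T_u$ consist of the rows of $E_v$ indexed by $\partial u$.

By (3), nested dissection computes the matrices $H_u,M_u,T_u$ inside $v$ in $O^*(n_v^\omega)$ operations.

We call $z$ *admissible* if $\|z\|_\infty=O(\Lambda)$, with the constant that will come from Lemma 7. Each leaf has a unit row for each of its variables. Therefore, for admissible $z$, the eigenvalues of $H_v$ and $M_v$ lie between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$.

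## 4 Weights

Let $P_v$ be the orthogonal projection onto the span of the interior columns of $D^{1/2}A_v$, and $Q_v$ the orthogonal projection onto the range of $D^{1/2}A_vE_v$. Then $P_vQ_v=0$, and $P_v+Q_v$ projects onto the range of $D^{1/2}A_v$. Let $\sigma_v$ be the diagonal of $Q_v$. Its entry $\sigma_{v,i}$ is the largest fraction of the energy of a harmonic vector that row $i$ can carry. Define

$$\tau(z)=\mathbf 1+\sum_v\kappa_v\sigma_v(z),\qquad w(z)=\sum_{j=1}^h\tau(\beta_jz),\qquad \beta_j=1-j/L. \tag{4}$$

The entries of $\sigma_v$ sum to $|\partial v|$. By (3), for every $z$ we thus have $w\ge\mathbf 1$ and $\sum_iw_i=O(N)$. We write $\|\xi\|_w^2=\sum_iw_i\xi_i^2$, and $\|\xi\|_{w,v}$ if the sum is restricted to the rows of $v$.

The weights can be computed from the root downwards. Let $\Sigma_{\rm root}$ be the empty matrix, and for a child $u$ of $v$ let

$$\Sigma_u=\kappa_uH_u^{-1}+T_u\Sigma_vT_u^T. \tag{5}$$

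A vector harmonic in a region is harmonic in its children. So the squared norm of row $i$ of $D^{1/2}A_uE_u\Sigma_u^{1/2}$ is $\sum_{v\supseteq u}\kappa_v\sigma_{v,i}$. In particular,

$$\tau_i=1+e^{z_i}a_i^T\Sigma_ua_i\qquad\text{for the leaf $u$ containing row $i$}. \tag{6}$$

For admissible $z$, the eigenvalues of $\Sigma_u$ also lie between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$.

### 4.1 Dependence on $z$

Let $z$ move with velocity $\dot z$. The weights then move more slowly than $z$.

**Lemma 2.** $\|\dot w/w\|_w\le(1-1/L)\,\|\dot z\|_w$.

*Proof.* If $\Pi$ projects onto the range of $D^{1/2}X$ for a fixed matrix $X$, the Jacobian of its diagonal with respect to $z$ is $\Pi\circ I-\Pi\circ\Pi$, where $\circ$ is the entrywise product. Apply this to $P_v+Q_v$ and to $P_v$, and subtract. The Jacobian of $\sigma_v$ is

$$\operatorname{Diag}(\sigma_v)-Q_v\circ(Q_v+2P_v).$$

We have $0\preceq Q_v+2P_v\preceq2I$. By the Schur product theorem, the Jacobian lies between $-\operatorname{Diag}(\sigma_v)$ and $\operatorname{Diag}(\sigma_v)$. Since $0<\beta_j\le1-1/L$ for $j=1,\dots,h$, the Jacobian of $w$ is symmetric and lies between $\pm(1-1/L)\operatorname{Diag}(w)$. □

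The factor $1-1/L$ is the reason why the term $j=0$ is missing from (4). We nevertheless need $w$ to dominate this term. This does not follow from $\beta_1z$ being close to $z$, because a small relative change of $D$ can change an entry of $\sigma_v$ by a large factor. We use extrapolation instead.

**Lemma 3.** *For admissible $z$ we have $\tau_i(z)=O(w_i(z))$ for all $i$.*

*Proof.* Fix $v$ and let $D,P_v,H_v$ be taken at $z$. Put

$$X(t)=D^{1/2}A_v\,E_v\big((1-t/L)z\big)\,H_v^{-1/2},\qquad \Theta(t)=\operatorname{Diag}(e^{-tz/L}).$$

Harmonicity says that $P_v\Theta(t)X(t)=0$. The boundary values do not depend on $t$, so $X(t)-X(0)=P_vX(t)$. Therefore

$$X(t)=\big(I+P_v(\Theta(t)-I)\big)^{-1}X(0). \tag{7}$$

The columns of $X(0)$ are orthonormal and $\|z\|_\infty/L=O(1/B)$. Thus the right-hand side is analytic, with norm at most $2$, in a complex disc of radius $\Omega(B)$. By Cauchy's estimate, its $h$th derivative on $[0,h]$ has norm $O(B^{-h})=O(1/N)$. The same bound follows for the finite difference $\sum_{j=0}^h(-1)^j\binom hjX(j)$.

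Row $i$ of $X(0)$ has squared norm $\sigma_{v,i}(z)$. Row $i$ of $X(j)$ has squared norm at most $2\sigma_{v,i}(\beta_jz)$, because replacing $z$ by $\beta_jz$ changes $D$ and $H_v$ by factors $1\pm O(1/B)$. Hence

$$\sigma_{v,i}(z)=O\Big(N^{-2}+\sum_{j=1}^h\sigma_{v,i}(\beta_jz)\Big).$$

Multiply by $\kappa_v\le N$ and sum over the $h+1$ regions containing $i$. □

### 4.2 Slow Motion of Large Matrices

The *speed* of a moving positive definite matrix $X$ is $\|X^{-1/2}\dot XX^{-1/2}\|_F$. The *length* of a path is the integral of its speed. If a path of length $\lambda$ joins $X$ to $X'$, the logarithms of the eigenvalues of $X^{-1}X'$ form a vector of Euclidean norm at most $\lambda$ [8, Chapter 6].

**Lemma 4.** *Let $z$ be admissible and $j\in\{0,\dots,h\}$. The speeds of $M_u(\beta_jz)$ and $\Sigma_u(\beta_jz)$ are*

$$O(B)\sum_{v\supseteq u}\|\dot z\|_{w,v}\big/\sqrt{\kappa_v}.$$

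*Proof.* Take all matrices at $\beta_jz$ and put $Z=\operatorname{Diag}(\beta_j\dot z)$. By (4) and Lemma 3, $\tau(\beta_jz)=O(w)$.

Since $E_u$ minimizes energy, $\dot H_u=E_u^TA_u^TDZA_uE_u$. So the speed of $H_u$ is

$$\|Q_uZQ_u\|_F\le\|ZQ_u\|_F\le\Big(\sum_{i\in u}\sigma_{u,i}\dot z_i^2\Big)^{1/2}=O\big(\|\dot z\|_{w,u}/\sqrt{\kappa_u}\big). \tag{8}$$

The speed of a sum is at most the sum of the speeds. A region has $O(B)$ children, and their $\kappa$ is smaller by a factor at most $B$. The Cauchy–Schwarz inequality now gives the claim for $M_u$.

Next differentiate (5) and multiply by $\Sigma_u^{-1/2}$ on both sides. Both summands of (5) are at most $\Sigma_u$. So the terms containing $\dot H_u$ and $\dot\Sigma_v$ contribute at most the speeds of $H_u$ and $\Sigma_v$. Each of the two terms containing $\dot T_u$ contributes at most

$$\|\Sigma_u^{-1/2}\dot T_u\Sigma_v^{1/2}\|_F\le\kappa_u^{-1/2}\|H_u^{1/2}\dot T_u\Sigma_v^{1/2}\|_F\le\kappa_u^{-1/2}\|D^{1/2}A_v\dot E_v\Sigma_v^{1/2}\|_F .$$

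The last step holds because $H_u$ measures the minimum energy for given values on $\partial u$. As in (7), we have $D^{1/2}A_v\dot E_v=-P_vZD^{1/2}A_vE_v$. The last norm is therefore at most $(\sum_{i\in v}\tau_i\dot z_i^2)^{1/2}=O(\|\dot z\|_{w,v})$. Induction from the root finishes the proof. □

## 5 Maintaining the Matrices

We will store only approximations of $M_v$ and $\Sigma_v$. Formula (5) is too sensitive to be evaluated with a $T_u$ read off from an approximate $M_v$. We therefore use the approximations as preconditioners.

### 5.1 Accurate Products

**Lemma 5.** *Let $z$ be admissible and let $v$ not be a leaf. Suppose that for all $u\subseteq v$ we have a matrix $\tilde M_u\approx_{1/L}M_u$ and the inverse of its block on $S_u$.*

1. *For $1\le r=O^*(n_v)$, each of $H_v$, $T_u$, $T_u^T$, where $u$ is a child of $v$, can be applied to $r$ vectors in $O^*(n_v^2r^{\omega-2})$ operations. For given $r$, the maps actually applied are fixed matrices with negligible error, and they respect transposition.*
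2. *A linear system whose matrix is the block of $A^TDA$ on $I_v$ can be solved in $O^*(n_v^2)$ operations, with negligible relative error in the energy norm.*

*Proof.* Let $j$ be the largest level below that of $v$ such that $B^{\alpha j}\le r$. Compute exactly the matrices $H_u$ of all regions $u\subseteq v$ of level at most $j$. For these regions $n_u^\omega\le n_u^2r^{\omega-2}$, so (3) bounds the cost as required.

Let $G$ be the sum of the matrices $H_u$ of level $j$, and let $G_0$ be its block on the variables outside $\partial v$. The Schur complement of $G$ on $\partial v$ is $H_v$. Each required product thus amounts to one system with matrix $G_0$ and $O(1)$ products with $G$.

For a matrix $X$ indexed like $M_u$, let $X^\circ$ be $X$ minus its Schur complement on $\partial u$. If $x$ vanishes on $\partial v$, telescoping gives

$$x^TGx=\sum_ux^TM_u^\circ x,$$

where $u\subseteq v$ runs over the levels above $j$. Define $\tilde G_0$ by the same sum with $\tilde M_u^\circ$. We have $|x^T(\tilde M_u^\circ-M_u^\circ)x|=O(1/L)\,x^TM_ux$. On each level, the numbers $x^TM_ux$ sum to at most $x^TGx$. Hence $\tilde G_0\approx_{O(1/L)}G_0$.

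With $S=S_u$ and $\partial=\partial u$, the form $x^TX^\circ x$ is the squared $X_{SS}$-norm of $x_S+X_{SS}^{-1}X_{S\partial}x_\partial$. So $\tilde G_0$ comes with a block triangular factorization. Its inverse is applied by $O(1)$ products with stored matrices per region. All regions of level at least $j$ satisfy $r=O^*(n_u)$. By (3), applying $G$ or $\tilde G_0^{-1}$ to $r$ vectors costs $O^*(n_v^2r^{\omega-2})$.

In place of $G_0^{-1}$ we use the symmetric matrix $\sum_{0\le k<L}(I-\tilde G_0^{-1}G_0)^k\tilde G_0^{-1}$, whose relative error is at most $2^{-L}$. This proves part 1. Part 2 is the case $r=1$, $j=0$. □

### 5.2 Tracking a Slow Matrix

**Lemma 6.** *Let $L^{-7}\le\vartheta\le L^{-1}$. Let $X_0,X_1,\dots$ be positive definite matrices of the same order, at most $n=O(N)$, with eigenvalues between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$. Suppose that consecutive matrices are joined by paths of length at most $1$. Suppose that in step $t$, for any $r\le n$, some symmetric matrix $Y\approx_\vartheta X_t$ can be applied to $r$ vectors in $O^*(n^2r^{\omega-2})$ operations.*

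*Then we can compute in every step a matrix $\tilde X_t\approx_{O(\vartheta\log N)}X_t$, its inverse, and the inverse of a fixed principal block. Step $0$ costs $O^*(n^\omega)$ and the other steps cost $O^*(n^{\bar\omega-1/2})$ amortized. Each step fails with negligible probability, even if $X_t$ depends on earlier outputs.*

*Proof.* Let $J=\lceil\log_4n\rceil$ and let $j(t)$ be the largest $j\le J$ such that $2^j$ divides $t$. We achieve the error $\vartheta_{j(t)}$, where $\vartheta_j=(1+5(J-j))\vartheta$.

Put $j=j(t)$ and $r=\lceil4^j/\vartheta^2\rceil$. If $j=J$ or $r$ reaches the order of the matrices, compute $Y$ explicitly and output it. Otherwise let $G=\tilde X_{t-2^j}$, whose error is at most $\vartheta_{j+1}$.

The path from $X_{t-2^j}$ to $X_t$ has length at most $2^j$. So all but $r$ eigenvalues of $X_{t-2^j}^{-1}X_t$ lie in $[e^{-\vartheta},e^\vartheta]$. By the Courant–Fischer theorem, all but $r$ eigenvalues $\lambda_k$ of $Z=G^{-1}Y-I$ satisfy

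$$|\lambda_k|\le\gamma:=e^{\vartheta_{j+1}+2\vartheta}-1 .$$

Let $e_k$ be $G$-orthonormal eigenvectors of $Z$. Draw a new Gaussian matrix $\Omega$ with $r$ columns, and put $m=2\lceil L/\vartheta\rceil$ and $W=(Z^m+\gamma^mI)\Omega$. Almost surely $W$ has full column rank. Output

$$\tilde X_t=G-GW(W^TGW)^{-1}W^TG+YW(W^TYW)^{-1}W^TY. \tag{9}$$

Consider the coordinates of the columns of $\Omega$ along the at most $r$ eigenvectors with $|\lambda_k|>\gamma$. They form a standard Gaussian matrix, multiplied from the left by a matrix with singular values $e^{\pm O(\Lambda)}$. Except with negligible probability, their least singular value is at least $2^{-L/2}$ and $\|G^{1/2}\Omega\|\le2^{L/2}$. Then for each such $e_k$, the range of $\Omega$ contains a vector $e_k+e'$, where $e'$ is a combination of the remaining eigenvectors and has $G$-norm at most $2^L$. If $|\lambda_k|\ge\gamma+\vartheta$, then $(\gamma/\lambda_k)^m\le2^{-2L}$. In this case $e_k$ has negligible distance from the range of $W$.

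Now let $W^Tf=0$. We have

$$f^TG^{-1}f=\sum_k(f^Te_k)^2,\qquad f^TY^{-1}f=\sum_k\frac{(f^Te_k)^2}{1+\lambda_k}.$$

The terms with $|\lambda_k|\ge\gamma+\vartheta$ are negligible relative to the first sum. As $\gamma^2=o(\vartheta)$, the two forms agree on $\ker W^T$ within the factor $e^{\pm(\vartheta_{j+1}+4\vartheta)}$.

The duals of these restricted forms are $G_\perp=G-GW(W^TGW)^{-1}W^TG$ and the analogous $Y_\perp$. They agree within the same factor. Since $\tilde X_t=G_\perp+(Y-Y_\perp)$ and $Y-Y_\perp\succeq0$, so do $\tilde X_t$ and $Y$. This gives the error $\vartheta_{j+1}+5\vartheta=\vartheta_j$.

Update (9) has rank at most $2r$, and the Woodbury formula updates the inverses. A step thus costs $O^*(n^24^{j(\omega-2)})$. Among the steps $1,\dots,t$, at most $t/2^j$ have a given value $j$. Finally, $\sum_{j\le J}2^{-j}n^24^{j(\omega-2)}=O^*(n^{\bar\omega-1/2})$. □

## 6 Following the Path

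The algorithm is described in continuous time $t$. Between events its explicit vectors are affine functions of time, so it can be simulated exactly.

### 6.1 State

We keep vectors $\hat x,\hat y,z$ and a path parameter $\rho=\rho_0e^{-t}$. Let

$$\hat s=A\hat x-b,\qquad H=A^TDA,\qquad f=A^T\hat y-c .$$

We do not require $f=0$. Let $\Delta_v$ be the vector supported on $I_v$ such that $H\Delta_v$ agrees with $f$ on $I_v$, and let $\varphi_v=\|D^{1/2}A\Delta_v\|$. For the root, this vector is $\Delta=H^{-1}f$. The actual iterate, which is computed only at the end, is

$$x=\hat x+\Delta,\qquad s=Ax-b,\qquad y=\hat y-DA\Delta. \tag{10}$$

It satisfies $A^Ty=c$. The path to be followed is given by $ys=\rho\,w(z)$ and $e^z=y/s$. The deviation from it is measured by

$$p=\ln\frac{ys}{\rho\,w(z)},\qquad q=z-\ln\frac ys .$$

Put $\lambda=L^3$ and $\eta=L^{-8}$.

### 6.2 Starting Point

Let $R=(NU/\varepsilon)^{20}$ and $\rho_0=CR/(3h)$. In $\hat x$, the original variables start at $0$ and the variables $x'_j$ at $R$. Set $e^{z_i}=C/(2R)$ on penalty rows and $e^{z_i}=\rho_0/U^2$ on box rows. Compute all matrices and $w(z)$ exactly.

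The two box rows of a pair have the same weight $w_i$. Choose their bound to be $U_{jk}=U\sqrt{w_i}$ and put $\hat y_i=\rho_0\sqrt{w_i}/U$. Then $\hat s,\hat y$ satisfy both path equations on the box rows.

On penalty rows put $\hat y_i=C/2$. To find their weights, take the matrices at any $\beta_kz$. The column of $x'_j$ in $D^{1/2}A$ has two equal non-zero entries. It contributes $1/2$ to $\sigma_{u,i}$ for both penalty rows of its leaf $u$. All other contributions to $\tau_i$ come from vectors orthogonal to this column, which satisfy $x'_j=-a_j^Tx/2$. For such a vector, the energy of the penalty rows is $O(U^3/R)$ times that of the box rows of $u$. Hence $w_i=3h/2+O(NU^3/R)$. So both path equations hold on the penalty rows with relative error at most $\eta$.

The vector $f$ vanishes on the variables $x'_j$ and its other entries are $O(CU)$. The box rows then give $\varphi_v^2/\rho_0=O(NU^4/R^2)\le\eta^2$ for all $v$. By (10), the initial $p$ and $q$ are $O(\eta)$.

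### 6.3 Algorithm

For each region and each $j=0,\dots,h$, we store approximations $\tilde M_u,\tilde\Sigma_u$ of $M_u(\beta_jz),\Sigma_u(\beta_jz)$. For each row we store numbers $\bar y_i,\bar w_i,\xi_i,\zeta_i$. Between events, $\hat x$ is constant and

$$\dot{\hat y}=\bar y\,\xi,\qquad\dot z=\zeta .$$

Every region $v$ has a *clock*, which advances at the rate $V_v/\sqrt{\kappa_v}$, where

$$V_v^2=\sum_{i\in v}\bar w_i(\xi_i^2+\zeta_i^2).$$

A region is *visited* when its clock reaches $\eta$. The root is also visited at times $0,\eta,2\eta,\dots$. A visit to $v$ *refreshes* all regions $u\subseteq v$ as follows.

1. Compute an approximation $g$ of $\Delta_v$, supported on $I_v$, by Lemma 5. Add $g$ to $\hat x$ and subtract $DAg$ from $\hat y$. This leaves $x,s,y$ unchanged.
2. Going downwards from $v$, make one step of Lemma 6 for each stored matrix. Products with $M_u$ are sums of products with the matrices $H$ of its children. Products with $\Sigma_u$ are evaluated from (5), using the stored $\tilde\Sigma$ of the parent, and using the boundary block of $\tilde M_u^{-1}$ for $H_u^{-1}$. The products with $H$ and $T$ come from Lemma 5, or are explicit for the $H$ of a leaf.
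3. For every row of $v$, compute $\bar w_i$ from (4) and (6) using the stored matrices, and set
$$\bar y_i=\hat y_i,\quad \bar p_i=\ln\frac{\hat y_i\hat s_i}{\rho\bar w_i},\quad\bar q_i=z_i-\ln\frac{\hat y_i}{\hat s_i},\quad \xi_i=-\frac{\sinh\lambda\bar p_i}{\bar w_i},\quad\zeta_i=-\frac{\sinh\lambda\bar q_i}{\bar w_i}.$$
4. Reset the clocks of all $u\subseteq v$. Recompute their rates and the rates of the ancestors of $v$.

The next event is found with a priority queue. We stop when $2\rho\sum_iw_i=\varepsilon$, which happens at time $O(\Lambda)$, and compute $x$ exactly by nested dissection.

### 6.4 Invariants

Assume that no step of Lemma 6 fails. We claim that the following hold at all times.

- **(a)** $s,y>0$ and $\|p\|_\infty,\|q\|_\infty\le L^{-2}$.
- **(b)** Every stored matrix approximates the current true matrix with error $L^{-6}$.
- **(c)** $|a_i^T\Delta_v|\le L^{-7}s_i$ for every region $v$ and row $i\in v$.

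They hold initially with room to spare. The next three lemmas assume that they have held so far and show that they still hold with room to spare. All quantities are continuous between events, so the invariants never fail. The count of visits in Section 7.1 shows that events do not accumulate.

**Lemma 7.** *All entries of $s$ and $y$ lie between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$. In particular, $z$ is admissible.*

*Proof.* By (a), $\rho/2\le y_is_i$ and $\langle y,s\rangle=O(\rho N)$. It therefore suffices to prove the upper bounds.

The original variables and the slacks of the box rows are $O(U\sqrt N)$. The multipliers $y_i$ of the two penalty rows of a leaf sum to $C$. So one of their slacks is $O(\rho N/C)$, and the other differs from it by $O(U^2\sqrt N)$.

Let $x^0,s^0$ be the initial values of $\hat x,\hat s$. Then $\langle y,s^0\rangle=\langle y,s\rangle+\langle c,x^0-x\rangle\le e^{O(\Lambda)}$ and $s^0\ge\mathbf 1$. This bounds $y$. □

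We record a consequence of the invariants. Between two refreshes of a leaf, its entries of $\hat s$ are constant, while $\ln\rho$ and its entries of $\ln\hat y$ and $z$ change by $O(\eta)$. By (a), (c) and (10), the ratios $\hat s/s$ and $\hat y/y$ are $1\pm O(L^{-7})$. Together with (b) and (6), this gives

$$\bar p-p,\quad \bar q-q,\quad\ln(\bar w/w),\quad\ln(\bar y/y)\ =\ O(L^{-6})\quad\text{in every entry}. \tag{11}$$

**Lemma 8.** *Invariants (b) and (c) hold with half the stated errors.*

*Proof.* Whenever the clock of an ancestor of $u$ is reset, $u$ is refreshed. So since the last refresh of $u$, the clock of each $v\supseteq u$ has advanced by at most $\eta$. By Lemma 4 and (11), the true matrices of $u$ have meanwhile moved along paths of length $O(B\eta)\le L^{-7}$.

Lemma 6 thus applies to $M_u$ with $\vartheta=L^{-7}$, and $\tilde M_u$ has error $O(L^{-7}\log N)$ at all times. For $\Sigma_u$, the input error $\vartheta$ is the larger of the error bounds for $\tilde M_u$ and for the parent's $\tilde\Sigma$, plus a negligible term. By induction from the root, all errors are $O(L^{-7}\log^{h+1}N)$. Since $\log^{h+1}N=o(L)$, this proves the claim for (b).

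For (c), we first show that

$$\varphi_v=O(\eta\sqrt{\rho\kappa_v}). \tag{12}$$

Between events,

$$\frac{d}{dt}\varphi_v^2=\sum_{i\in v}\big(2\bar y_i\xi_i-\zeta_ie^{z_i}a_i^T\Delta_v\big)\,a_i^T\Delta_v .$$

By the invariants, the bracket is $O(y_i)(|\xi_i|+|\zeta_i|)$, and $y_i^2e^{-z_i}=O(\rho\bar w_i)$. The Cauchy–Schwarz inequality shows that $\varphi_v$ grows at rate $O(\sqrt\rho\,V_v)$.

Now consider Step 1 of a visit to $v$.

- It makes $\varphi_v/\sqrt\rho$ negligible, and $\varphi_u\le\varphi_v$ for all $u\subseteq v$.
- It does not change $f$ on the interior of a region disjoint from $v$.
- For an ancestor $u$, the vector $\Delta_u-\Delta_v$ is unchanged and is $H$-orthogonal to all vectors supported on $I_v$. So $\varphi_u^2-\varphi_v^2$ is unchanged, and $\varphi_u$ does not increase.

The clock of a region advances by at most $\eta$ between its refreshes, so (12) follows.

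For a region $v$ with children $u$, let $\Gamma_v=\Delta_v-\sum_u\Delta_u$. Then $H\Gamma_v$ vanishes on the interior of every child. So $\Gamma_v$ is harmonic in every child, and by orthogonality its energy is at most $\varphi_v^2$. For a row $i$ of a child $u$, Lemma 3 and (12) give

$$e^{z_i}(a_i^T\Gamma_v)^2\le\sigma_{u,i}(z)\,\varphi_v^2=O(w_i/\kappa_u)\cdot\eta^2\rho\kappa_v .$$

By (a), $e^{z_i}s_i^2\ge\rho w_i/2$. Thus $|a_i^T\Gamma_v|=O(\eta\sqrt B)\,s_i$.

Leaves have empty interior. So $a_i^T\Delta_v$ is the sum of the numbers $a_i^T\Gamma_u$ over the at most $h$ non-leaf regions $u\subseteq v$ containing $i$. Since $\eta\sqrt B=o(L^{-7})$, the claim for (c) follows. □

Let $V^2=\|\xi\|_w^2+\|\zeta\|_w^2$.

**Lemma 9.** *We have $\|p\|_\infty,\|q\|_\infty\le L^{-2}/2$. Moreover, $\int V^2\,dt=O^*(N)$.*

*Proof.* Let $\nu_+=\dot y/y+\dot s/s$ and $\nu_-=\dot y/y-\dot s/s$. Then

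$$\dot p=\nu_++\mathbf 1-\dot w/w,\qquad\dot q=\zeta-\nu_- . \tag{13}$$

Since $A^T\dot y=0$, we have $\langle\dot y,\dot s\rangle=0$. So $\dot y/y$ and $\dot s/s$ are orthogonal with respect to the weights $ys/\rho=we^p$. By (a),

$$\|\nu_-\|_w,\ \|\dot s/s\|_w\le(1+O(L^{-2}))\,\|\nu_+\|_w .$$

Differentiate the identity $y-\hat y=-D(s-\hat s)$ and divide by $y$. The result is

$$\nu_+=\frac{\bar y}{y}\,\xi-\zeta e^q\,\frac{s-\hat s}{s}+(1-e^q)\frac{\dot s}{s}.$$

With (a), (c) and (11), the last two displays yield

$$\|\nu_+-\xi\|_w=O(L^{-2})V,\qquad\|\nu_-\|_w\le\|\xi\|_w+O(L^{-2})V. \tag{14}$$

Let $\Psi=\sum_i(\cosh\lambda p_i+\cosh\lambda q_i)$. By (11),

$$\sinh\lambda p_i=-w_i\xi_i+O(L^{-2})(w_i|\xi_i|+1),$$

and the same holds for $q_i$ and $\zeta_i$. By (13), (14) and Lemma 2, the $w$-norms of $\dot p$ and $\dot q$ are $O(V+\sqrt N)$. Using these three facts once more,

$$
\begin{aligned}
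\dot\Psi/\lambda&=-\langle\xi,\dot p\rangle_w-\langle\zeta,\dot q\rangle_w+O(L^{-2})(V^2+N)\\
&\le-V^2+(2-1/L)\|\xi\|_w\|\zeta\|_w+O(\sqrt N)V+O(L^{-2})(V^2+N)\\
&\le-\frac{V^2}{4L}+O(NL).
\end{aligned} \tag{15}
$$

The last step uses $2\|\xi\|_w\|\zeta\|_w\le V^2$.

Thus $\Psi$ can increase only when $V=O(L\sqrt N)$. At such times $w_i|\xi_i|$ and $w_i|\zeta_i|$ are $O(NL)$, so $\Psi=O(N^2L)$. Initially $\Psi=O(N)$, and visits do not change $\Psi$. Hence $\Psi=O(N^2L)$ at all times. It follows that $|p_i|,|q_i|=O(\Lambda/\lambda)\le L^{-2}/2$. Integrating (15) over time $O(\Lambda)$ gives the second claim. □

## 7 Obtained Bounds

### 7.1 Separable Programs

**Theorem 10.** *Let $1/2\le\alpha<1$ and $\delta>0$. Under the assumptions of Section 2.1, an $\varepsilon$-solution of an $\alpha$-separable linear program with $N$ rows can be found with probability at least $1-1/N$ in*

$$O\big(N^{\alpha\max\{\omega,\,5/2\}+\delta}\,\log^{c_0}(NU/\varepsilon)\big)$$

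*operations, where $c_0$ is an absolute constant.*

*Proof.* Run the algorithm of Section 6. The final $x$ and $y$ are feasible for the extended program and its dual, with duality gap $\langle y,s\rangle\le\varepsilon$. The bounded optimal solution of (2), with all $x'_j=0$, is feasible for the extended program. In the notation of (2), we therefore have

$$\langle c,x\rangle+C\sum_jx'_j\le\mathrm{OPT}+\varepsilon,\qquad x'\ge0 .$$

Both $|\langle c,x\rangle|$ and $|\mathrm{OPT}|$ are $O(N^{3/2}U^2)$. Hence every $x'_j$ is at most $\varepsilon$, and $x$ is an $\varepsilon$-solution.

The exact computations at the start and the end cost $O^*(N^{\alpha\omega})$. By Lemmas 5 and 6 and by (3), a visit to $v$ has amortized cost $O^*(n_v^{\bar\omega-1/2})$. The root is visited $O^*(1)$ times on schedule. It remains to count the visits caused by clocks.

Fix a level $\ell$, and write $n=B^{\alpha\ell}$ and $\kappa=B^{(1-\alpha)\ell}$. The level has $O(N/(n\kappa))$ regions, and their numbers $V_v^2$ sum to $O(V^2)$. By Lemma 9, $\int V\,dt=O^*(\sqrt N)$. So the number of visits on this level is at most

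$$\frac1{\eta\sqrt\kappa}\int\sum_vV_v\,dt=O\Big(\frac1{\eta\sqrt\kappa}\sqrt{\frac N{n\kappa}}\Big)\int V\,dt=O^*\Big(\frac N{\kappa\sqrt n}\Big).$$

Their total cost is

$$O^*(Nn^{\bar\omega-1}/\kappa)=O^*\big(NB^{\ell(\alpha\bar\omega-1)}\big)=O^*(N^{\alpha\bar\omega}).$$

The hidden factor is $(N^{1/h}\Lambda)^{c_0}$ with $c_0$ independent of $h$, so we take $h\ge c_0/\delta$. The total failure probability is negligible. A run that exceeds the operation bound is aborted. □

### 7.2 Planar Min-Sum Problems

From now on we use a multiplication algorithm with $\omega<5/2$ [9].

**Theorem 11.** *Fix the label set and $\delta>0$. Consider a min-sum problem on a planar graph with $n$ objects and costs in $[-U,U]$. A feasible point of its LP relaxation with value within $\varepsilon$ of the optimum can be found with probability at least $1-1/n$ in $O(n^{5/4+\delta}\log^{c_0}(nU/\varepsilon))$ operations.*

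*Proof.* Replace each non-isolated object by a path of copies, one for each incident edge in the cyclic order of a planar embedding. Require consecutive copies to have equal distributions, and keep the cost $g_u$ on the first copy. The new graph is planar, has $O(n)$ vertices and has maximum degree three.

Write each equation as two inequalities. Assign the rows to vertices so that every vertex gets $\Theta(1)$ rows and every variable occurs only at one vertex or at two adjacent vertices. Because the degree is bounded, the planar separator theorem [10] splits any subgraph with $m$ vertices into two parts of size $\Omega(m)$ joined by $O(\sqrt m)$ edges, in time $O(m)$. Recursion shows that the program is $\tfrac12$-separable. Find an $\varepsilon'$-solution by Theorem 10.

To restore feasibility, truncate and normalize the vector of the first copy of each object to a distribution $\mu_u$. All copies are within $O(n\varepsilon')$ of it. The vector of each edge is then within $O(n\varepsilon')$ of a distribution with marginals $\mu_u,\mu_v$. Replace it by the cheapest such distribution, which is a problem of constant size. The value (1) increases by at most $O(n^2U\varepsilon')$. It suffices to take $\varepsilon'$ to be a small multiple of $\varepsilon/(n^2U)$. □

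In particular, the theorem covers the planar three-label Potts problem of [4, Theorem 9].

### 7.3 Grids

**Theorem 12.** *Fix the label set, a dimension $d\ge2$ and $\delta>0$. Let the objects be the $n$ points of a box in $\mathbb Z^d$, let all edges have bounded length, and let the costs lie in $[-U,U]$. Then the conclusion of Theorem 11 holds with the exponent $\frac52(1-\frac1d)+\delta$. This is $5/4+\delta$ for $d=2$ and $5/3+\delta$ for $d=3$.*

*Proof.* Halving a box with $m$ points along its longest side cuts $O(m^{1-1/d})$ edges. So the relaxation is $(1-1/d)$-separable. Apply Theorem 10 and restore feasibility as above. □

## 8 Concluding Remarks

Theorem 11 limits how far the planar reduction of [4] can be improved. Suppose that linear programs with $N$ non-zeros could be reduced to the planar relaxation in $O(N^k)$ operations, with polynomial loss of accuracy. They could then be solved to high accuracy with exponent $5k/4+\delta$. For $k<4\omega/5$, currently about $1.9$, this would beat the matrix multiplication bound of Cohen, Lee and Song [11].

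In the other direction, a dense program with $m$ variables and $m$ inequalities becomes $\frac12$-separable, with $O(m^2)$ rows, if we place a copy of a variable and a partial sum at each matrix entry. Our exponent thus corresponds to the bound $m^{5/2}$ of Vaidya [12] for dense programs. An exponent below $\omega/2$ in Theorem 10 for $\alpha=1/2$ would improve on [11]. Whether $\omega/2$ can be attained when $\omega<5/2$ remains open.

The closest earlier work is [6], which builds on [13] and [14]. It follows the usual central path and obtains its speed from data structures. In some respects it is stronger than our result. Its dependence on $\log(1/\varepsilon)$ is linear, it returns an exactly feasible point when the program has a positive inner radius, and it covers $\alpha<1/2$. We have not analyzed bit complexity, so our bounds do not concern exact solutions in the Turing model used in [3], [4]. The hidden powers of $L$ are large, and we make no claim of practical efficiency.

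Several ingredients come from earlier work.

- Weighting a central path by leverage scores, with a slightly reduced exponent to obtain a contraction, is due to Lee and Sidford [15]. Our path equations resemble the primal-dual form in [16].
- The hyperbolic cosine potential and the use of approximate iterates follow [11], [15].
- Approximate Schur complements along a separator tree appear in [14].
- Low-rank updates of a matrix that moves slowly in Frobenius norm were used for semidefinite programming in [17].
- Lemma 6 combines the dyadic update schedule of [18] with randomized subspace iteration [19] and the block BFGS formula [20].

What we add is the choice of weights (4), taken from the Schur complements of all regions at once, and a method in which each region is corrected only as often as its own clock requires.
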